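# LOWER AND UPPER BOUNDS ON THE SIZE OF LINEAR MODELS FOR JOINT PRICING AND RESOURCE ALLOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an elasticity condition due to Bouhtou and Erbs, pricing point-to-point services while allocating bandwidth is a convex problem, which they approximate by a linear program with one piece per market segment. We study how small a linear approximation can be when it must represent the normalized revenue of each of $M$ markets within $\varepsilon$, for all allocations. Sampling segments can require order $M\varepsilon^{-1/2}$ pieces. We construct a model with $O(M\varepsilon^{-1/4}/\sqrt{\ln(1/\varepsilon)})$ inequalities. Our main results are worst-case lower bounds for models in which the markets may share variables and constraints. If the approximate revenue of each market depends only on its own allocation, then $\Omega(M\varepsilon^{-1/4}/\sqrt{\ln(M/\varepsilon)})$ inequalities are necessary. Among such models, the construction is thus optimal up to a constant factor when $M$ is polynomial in $1/\varepsilon$. Without this separability assumption, we prove the bound $\Omega(M\varepsilon^{-2/9}/\ln(M/\varepsilon))$.

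**Keywords.** Pricing, resource allocation, linear programming, extended formulations, lower bounds.

**Mathematics Subject Classification.** 90C05, 90C90, 52B05.

## 1. INTRODUCTION

An operator that sells point-to-point services against a competitor has to choose tariffs and bandwidth allocations together. Bouhtou *et al.* [4] reduced this bilevel problem to the maximization of a sum of market revenues under capacity constraints. Bouhtou and Erbs [3] extended the reduction to continuous demand distributions. They showed that the revenues are concave when a certain elasticity is at most 2, as it is for Weibull distributions with shape parameter at least 1. The fastest method in their experiments is a linear program, obtained by sampling market segments and taking concave envelopes. They point out that its accuracy depends on the sampling. This raises the question of what accuracy a linear program of a given size can reach.

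For explicit piecewise linear approximations the answer is classical: an error $\varepsilon$ costs order $\varepsilon^{-1/2}$ pieces (see Rote [14], and Magnanti and Stratila [13] for relative errors). Auxiliary variables can do better. Ben-Tal and Nemirovski [1] approximated a disk with $O(\ln(1/\varepsilon))$ inequalities. Shitov [16] represented every convex $n$-gon with $O(n^{2/3})$ inequalities, which gives $O(\varepsilon^{-1/3})$ per market. The bound $O(\sqrt n)$ was obtained for special polygons in [16], and for cyclic and random polygons by Kwan *et al.* [10]. Conversely, Fiorini *et al.* [8] used the counting method of Rothvoß [15] to show that some $n$-gons with small integer coordinates need $\Omega(\sqrt{n/\ln n})$ inequalities.

These results concern one market, whereas the networks of [3] have up to 319. A lower bound for one market cannot simply be multiplied by the number $M$ of markets. Tiwary *et al.* [17] proved that the minimum number of inequalities is additive under Cartesian products when one factor is a pyramid, but additivity fails in general, and Liu [11] has obtained unbounded savings. Counting alone gives only a factor of about $\sqrt M$, since a system of $r$ inequalities can hold about $r^2$ coefficients.

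We show that only about $r^2/M$ coefficients are of any use. We consider models that have one revenue variable per market and are accurate for all allocations. For *separable* models, which include every exact linear formulation of the concave envelopes of [3], we prove that the worst-case number of inequalities has order

$$\frac{M\,\varepsilon^{-1/4}}{\sqrt{\ln(1/\varepsilon)}}$$

when $M$ is polynomial in $1/\varepsilon$. For models that need not be separable, we prove a lower bound of order $M\varepsilon^{-2/9}/\ln(M/\varepsilon)$. We do not close the gap between the exponents $2/9$ and $1/4$ for these models.

Several ingredients come from earlier work. Letting distant arcs of a curve share inequalities is the idea of [10,16]. Gaining a logarithm by tabulating short patterns goes back to Lupanov [12], and was used for neural networks by Yarotsky [19]. The lower bounds use the factorization of Yannakakis [18], the rounding argument of [15] and volumetric spanners [2,9]. The entropy step in Section 5.2 follows Chan *et al.* [7]. The main new step is to make the Farkas multipliers sparse by using all the markets together, and then to count sparse multipliers only.

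Section 2 defines linear models, and Section 3 gives the construction. Section 4 introduces the difficult distributions and a counting result. The lower bounds are proved in Section 5.

## 2. THE PROBLEM AND ITS LINEAR MODELS

### 2.1. RESOURCE ALLOCATION FORMULATION

We use the setting of [3]. The data of market $k\in\{1,\dots,M\}$ are:

- $\phi_k$, the demand density over the segments $\alpha\ge0$, with total demand $d_k$;
- $T_k^c$, the tariff of the competitor, and $\bar T_k>T_k^c$, the largest tariff allowed;
- $a_k\ne0$, the gap between the features of the two offers;
- $\mathcal A(k)$, the route, each arc $a$ having a capacity $c_a$.

Segment $\alpha$ prefers the operator at tariff $T$ when $T\le T_k^c+\alpha a_k$. The best revenue from an allocation $q$ is

$$R_k(q)=\max_{0\le T\le\bar T_k}\ T\,\min\Big\{q,\ \int_{\{\alpha\ge 0:\,T\le T_k^c+\alpha a_k\}}\phi_k(\alpha)\,d\alpha\Big\},$$

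and the operator solves

$$(\tilde P)\qquad \max_{q\ge0}\ \sum_kR_k(q_k)\qquad\text{s.t.}\quad\sum_{k:\,a\in\mathcal A(k)}q_k\le c_a\quad\forall a.$$

Let $\Phi_k(\alpha)$ be $\int_\alpha^\infty\phi_k$ if $a_k>0$, and $\int_0^\alpha\phi_k$ if $a_k<0$. The *elasticity condition* reads

$$\Phi_k(\alpha)\Phi_k''(\alpha)\le2\,\Phi_k'(\alpha)^2\qquad\text{whenever }0\le T_k^c+\alpha a_k\le\bar T_k.\tag{1}$$

Under (1), $R_k$ is concave [3, Cor. 5.1]. Allocations above $d_k$ are useless, so we normalize:

$$f_k(x)=\frac{R_k(d_kx)}{d_k\bar T_k},\qquad0\le x\le1.$$

The function $f_k$ is concave, vanishes at $0$ and has slopes in $[0,1]$.

### 2.2. LINEAR MODELS

Write $\operatorname{hyp}f=\{(x,z):0\le x\le1,\ z\le f(x)\}$.

**Definition 2.1.** A *linear model of accuracy $\varepsilon$* is a finite system of linear equations and inequalities with real coefficients, in variables $(x_k,z_k)_{k\le M}$ and any auxiliary variables, whose projection $Q$ on $(x,z)$ satisfies

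$$\prod_k\operatorname{hyp}(f_k-\varepsilon)\ \subseteq\ Q\ \subseteq\ \prod_k\operatorname{hyp}f_k.\tag{2}$$

Its *size* is its number of inequalities. It is *separable* if $Q=Q_1\times\dots\times Q_M$, with $Q_k$ in the plane of $(x_k,z_k)$.

This is an approximate extended formulation, as studied in [5]. Separability concerns only the projection. The auxiliary variables and the constraints may still involve all the markets.

For any network, one can add the capacity constraints to a linear model and maximize $\sum_kd_k\bar T_kz_k$. By (2), the resulting allocation is optimal for $(\tilde P)$ up to $\varepsilon\sum_kd_k\bar T_k$.

**Remark 2.1.** Multiplying $T_k^c$, $a_k$ and $\bar T_k$ by a common positive factor changes the objective coefficient of $z_k$ but not $f_k$. Condition (2) makes the same constraints serve for all these objectives. Our lower bounds do not cover programs designed for one objective or one capacity vector only.

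**Remark 2.2.** The size $r$ of a linear model is at least $M$. Indeed, its feasible set has at most $2^r$ nonempty faces and projects onto $[0,1]^M$.

Let $L(M,\varepsilon)$ be the least $r$ such that any $M$ markets satisfying (1) have a linear model of accuracy $\varepsilon$ and size at most $r$. Define $L_{\rm sep}(M,\varepsilon)\ge L(M,\varepsilon)$ in the same way with separable models.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. We assume $0<\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$.

## 3. A LINEAR MODEL WITH FEW INEQUALITIES

Call a function $g$ on $[0,1]$ *smooth* if it is $\mathcal C^1$, strictly concave, and $g'(0)-g'(1)\le1$. Let $\ell_y$ be its tangent at $y$, and put

$$D(x,y)=\ell_y(x)-g(x)=\int_y^x\big(g'(y)-g'(t)\big)\,dt\ \ge 0.$$

For $I=[a,b]$, let $w(I)=b-a$ and $h(I)=g'(a)-g'(b)$. Then

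$$D(x,y)\le w(I)h(I)\qquad\forall x,y\in I.\tag{3}$$

**Lemma 3.1.** *Let $g$ be smooth and $m\ge1$ an integer. One can cut $[0,1]$ into $m$ intervals with $w+h\le2/m$, and distribute them into classes, so that:*

1. *Each class has a shape $(W,H)=(2^{1-i}/m,\,2^{1-j}/m)$, with integers $i,j\ge0$. Its intervals satisfy $W/2<w\le W$ and $H/2<h\le H$. At most nine classes have the same shape.*
2. *For each class and each $x\in[0,1]$, all intervals $I$ of the class, with at most one exception, satisfy $D(x,y)\ge WH$ and $D(y,x)\ge WH$ for all $y\in I$.*

*Proof.* The function $x-g'(x)$ is continuous and increasing, with total increase at most 2. Cut $[0,1]$ so that it increases equally on the $m$ intervals. Number the intervals of each shape from left to right, and form the classes according to this number modulo 9.

Two intervals of one class have at least eight intervals of the same shape between them. For at least one of the two, therefore, four such intervals lie between it and $x$.

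Now let $s<s'$ be two points separated by four intervals of this shape. The last two have total width above $W$, and on them $g'(s)-g'(t)>H$. Hence $D(s',s)\ge WH$. Using the first two gives $D(s,s')\ge WH$. $\square$

The next lemma represents the tangents of every smooth function by means of one polytope.

**Lemma 3.2.** *For each integer $B\ge1$ there is a nonempty polytope $\Pi_B=\{\pi\ge0:A\pi=e\}$ in $O(B)$ variables with the following property. For every smooth $g$ there is a linear map $\pi\mapsto L_\pi$, whose values are affine functions, such that for all $x\in[0,1]$*

$$g(x)\le L_\pi(x)\le g(x)+1\quad\forall\pi\in\Pi_B,\qquad\min_{\pi\in\Pi_B}L_\pi(x)\le g(x)+\frac{C}{B^2\ln^2(1+B)}.$$

*Proof.* For bounded $B$, take $\Pi_B=\{1\}$ and any tangent. Assume that $B$ is large, and let $T=\lceil\sqrt B\rceil$.

*The polytope.* Its variables are $\mu^0_{\gamma j},\mu^1_{\gamma j},\nu_{\gamma p}\ge0$, for $1\le\gamma\le2T$, $1\le j\le T$ and $0\le p\le T$. The variables $\mu$ have total sum 1, and for every $\gamma$

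$$\sum_j\mu^0_{\gamma j}=\sum_p\Big(1-\frac pT\Big)\nu_{\gamma p},\qquad\sum_j\mu^1_{\gamma j}=\sum_p\frac pT\,\nu_{\gamma p}.\tag{4}$$

*The map.* Apply Lemma 3.1 with $m=B$, so that $wh\le B^{-2}$ for each interval. For such an interval $I=[a,b]$ and $\xi\in[0,1]$, let

$$\beta_I(\xi)=\min_{x\in I}\ \big[(1-\xi)D(x,a)+\xi D(x,b)\big].\tag{5}$$

By (3), $B^2\beta_I$ is concave and 1-Lipschitz, with values in $[0,1]$. Bronshtein's theorem [6] states that, for $0<\eta\le1$, the functions on $[0,1]$ with these properties can be partitioned into at most $\exp(C_0\eta^{-1/2})$ cells of diameter at most $\eta$ in the uniform norm. Here $C_0$ is an absolute constant. Take $\eta=(4C_0/\ln B)^2$, which gives at most $B^{1/4}$ cells.

Call $I$ *flat* if $wh\le\eta/B^2$. The other intervals have $w,h>\eta/(2B)$, so they belong to $O((\ln\ln B)^2)$ classes. Sort them by class and by cell, and put the flat intervals in one further set. For large $B$ this gives at most $T$ sets.

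Split these sets into groups of at most $T$ intervals. At most $T+B/T\le2T$ groups are needed. By repeating intervals within a group, and repeating groups, we obtain exactly $2T$ groups, each listed as $[a_{\gamma j},b_{\gamma j}]$, $1\le j\le T$.

Let $\beta_\gamma=0$ for a group of flat intervals, and $\beta_\gamma=\min_{I\in\gamma}\beta_I$ otherwise. In both cases $\beta_\gamma\ge0$ and

$$\beta_I-\eta/B^2\le\beta_\gamma\le\beta_I\qquad\forall I\in\gamma.\tag{6}$$

Define

$$L_\pi=\sum_{\gamma,j}\big(\mu^0_{\gamma j}\,\ell_{a_{\gamma j}}+\mu^1_{\gamma j}\,\ell_{b_{\gamma j}}\big)-\sum_{\gamma,p}\nu_{\gamma p}\,\beta_\gamma(p/T).$$

*The bounds on $L_\pi$.* Every tangent is at most $g+1$ by (3), so $L_\pi\le g+1$. To obtain $L_\pi(x)\ge g(x)$, it suffices to show for each $\gamma$ that

$$\sum_j\big(\mu^0_{\gamma j}D(x,a_{\gamma j})+\mu^1_{\gamma j}D(x,b_{\gamma j})\big)\ge\sum_p\nu_{\gamma p}\,\beta_\gamma(p/T).\tag{7}$$

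This is clear for flat groups. Any other group lies in one class, of shape $(W,H)$ say. Let $I=[a,b]$ be the interval of the group that is exceptional for $x$ in Lemma 3.1, or any interval of the group if there is none. Let $x'$ be the point of $I$ nearest to $x$, and put $D^0=D(x',a)$ and $D^1=D(x',b)$.

We have $D(x,a_{\gamma j})\ge D^0$ and $D(x,b_{\gamma j})\ge D^1$ for all $j$. For copies of $I$, this holds because $D(\cdot,y)$ increases away from $y$. For the other intervals, it holds because $D^0,D^1\le WH$. By (4), the left side of (7) is therefore at least

$$\sum_p\nu_{\gamma p}\Big[\Big(1-\frac pT\Big)D^0+\frac pT\,D^1\Big].$$

Now (5) and (6) give (7).

*The accuracy.* Let $x\in I=[a,b]=[a_{\gamma j},b_{\gamma j}]$. Choose $\xi$ with $g'(x)=(1-\xi)g'(a)+\xi g'(b)$, so that $x$ attains the minimum in (5). Choose $p$ with $|p/T-\xi|\le1/T$. Set $\mu^0_{\gamma j}=1-p/T$, $\mu^1_{\gamma j}=p/T$, $\nu_{\gamma p}=1$, and all other variables to zero.

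Both $\beta_I$ and the bracket in (5) are $B^{-2}$-Lipschitz in $\xi$. With (6), this gives

$$L_\pi(x)-g(x)\le\frac{2}{B^2T}+\frac{\eta}{B^2}\le\frac{C}{B^2\ln^2(1+B)}.\qquad\square$$

Since $\Pi_B$ does not depend on $g$, all the intervals of a class can share one copy of it.

**Theorem 3.1.** *For all $M\ge1$,*

$$L_{\rm sep}(M,\varepsilon)\le\frac{C\,M\,\varepsilon^{-1/4}}{\sqrt{\ln(1/\varepsilon)}}.$$

*Proof.* It is enough to treat one market, with normalized revenue $f$. There is a smooth $g$ with $f-\varepsilon/2\le g\le f$: take a Bernstein polynomial of $f$, form a convex combination with $-x^2/2$ giving the latter a small weight, and subtract a constant.

Apply Lemma 3.1 to $g$, with $m$ to be chosen. For a nonempty class $\mathcal K$ of shape $(W,H)=(2^{1-i}/m,2^{1-j}/m)$, let

$$\rho=2^{-(i+j)/4},\qquad B_{\mathcal K}=\lceil\rho m\rceil.$$

Then $WH=4\rho^4/m^2$. By concavity of the logarithm, $B_{\mathcal K}\ln(1+B_{\mathcal K})\ge\rho^2m\ln(1+m)$. Also,

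$$\sum_{\mathcal K}B_{\mathcal K}\le m+9m\sum_{i,j\ge0}2^{-(i+j)/4}=O(m).$$

For $I=[a_I,b_I]\in\mathcal K$, the function $y\mapsto g(a_I+w(I)y)/(WH)$ is smooth. Applying Lemma 3.2 and scaling back, we obtain affine functions $L_{I,\pi}$, linear in $\pi\in\Pi_{B_{\mathcal K}}$, such that on $I$

$$g\le L_{I,\pi}\le g+WH,\qquad\min_\pi L_{I,\pi}\le g+\varepsilon',\qquad\text{where }\varepsilon'=\frac{C}{m^4\ln^2(1+m)}.\tag{8}$$

Consider the system

$$\lambda_I^0,\lambda_I^1\ge0,\qquad\sum_I(\lambda_I^0+\lambda_I^1)=1,\qquad x=\sum_I(\lambda_I^0a_I+\lambda_I^1b_I),\qquad z\le\sum_{\mathcal K}z_{\mathcal K}-\varepsilon',$$

$$z_{\mathcal K}\le\min_{\pi\in\Pi_{B_{\mathcal K}}}\ \sum_{I\in\mathcal K}\big(\lambda_I^0L_{I,\pi}(a_I)+\lambda_I^1L_{I,\pi}(b_I)\big)\qquad\forall\mathcal K.\tag{9}$$

The sum in (9) has the form $\pi^\top E\lambda$. By linear programming duality, (9) holds if and only if there is a vector $y$ with $A^\top y\le E\lambda$ and $z_{\mathcal K}\le e^\top y$. The whole system can thus be written with $O(m)$ linear inequalities.

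If $x\in I$, we may put all the weight $\lambda$ on $I$. By (8), the projection of the system then contains $\operatorname{hyp}(g-\varepsilon')$.

Conversely, take a feasible point. Let $\lambda_I=\lambda_I^0+\lambda_I^1$, and choose $x_I\in I$ with $\lambda_Ix_I=\lambda_I^0a_I+\lambda_I^1b_I$. Fix a class $\mathcal K$. By Lemma 3.1, all its intervals except possibly one, $I^*$, satisfy $L_{I,\pi}\le g+WH\le\ell_x$ on $I$ for every $\pi$. Choose $\pi$ such that $L_{I^*,\pi}(x_{I^*})\le g(x_{I^*})+\varepsilon'$. Since $g\le\ell_x$, (9) gives

$$z_{\mathcal K}\le\sum_{I\in\mathcal K}\lambda_I\big(\ell_x(x_I)+\varepsilon'\big).$$

Summing over the classes, we obtain $z\le\ell_x(x)=g(x)$.

Finally, $\varepsilon'\le\varepsilon/2$ for some $m=O(\varepsilon^{-1/4}/\sqrt{\ln(1/\varepsilon)})$. $\square$

## 4. STUDY OF A FAMILY OF PERTURBED WEIBULL DISTRIBUTIONS

### 4.1. THE MARKETS

We take $d_k=T_k^c=a_k=1$ and $\bar T_k=3$. We perturb the density $e^{-\alpha}$, which is the Weibull density with both parameters equal to 1. For an integer $n\ge2$, let

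$$\delta=\frac1{576\,n^2},\qquad\bar x_s=\frac14+\frac{2s-1}{4n}\quad(1\le s\le n).$$

Let $\chi(y)=(1-4y^2)^3$ for $|y|\le1/2$, and $\chi=0$ elsewhere. This function is $\mathcal C^2$, with $\chi(0)=1$, $\chi'(0)=0$ and $|\chi''|\le24$. Given a matrix $b\in\{0,1\}^{M\times n}$, put

$$\theta_k(q)=q-q\ln q+3\delta\sum_{s=1}^nb_{k,s}\,\chi\big(2n(q-\bar x_s)\big),\qquad0<q\le1.$$

Write $f_*(x)=(x-x\ln x)/3$ and $\sigma_s=f_*'(\bar x_s)\in[0,1]$.

**Lemma 4.1.** *For every $b$ and $k$ there is a positive $\mathcal C^1$ density $\phi_k$, satisfying (1) and equal to $e^{-\alpha}$ outside $[\ln(4/3),\ln4]$, whose normalized revenue satisfies*

$$f_k(\bar x_s)=f_*(\bar x_s)+\delta\,b_{k,s},\qquad f_k'(\bar x_s)=\sigma_s\qquad(1\le s\le n).\tag{10}$$

*Proof.* The perturbations are supported on non-overlapping subintervals of $[1/4,3/4]$. Hence $\theta_k''(q)\le-1/q+1/2<0$. Since $\theta_k'(1)=0$, the function $\theta_k$ is increasing.

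Since $\theta_k(0^+)=0$, the function $\theta_k(q)/q-1$ has a negative derivative. It is a $\mathcal C^2$ bijection from $(0,1]$ onto $[0,\infty)$, equal to $-\ln q$ outside $[1/4,3/4]$. Let $\Phi_k$ be its inverse, and let $\phi_k=-\Phi_k'$.

At $q=\Phi_k(\alpha)$ we have $\theta_k(q)=(1+\alpha)q$, and differentiating twice gives

$$\theta_k''(q)=-\frac1{\phi_k}\Big(2-\frac{\Phi_k\Phi_k''}{\Phi_k'^2}\Big).$$

This proves (1). The tariff at which the demand equals $q$ is $\theta_k(q)/q$, and $\theta_k$ is increasing. Hence $R_k(q)=\min\{3q,\theta_k(q)\}$ on $(0,1]$. In particular $f_k=\theta_k/3$ on $[e^{-2},1]$, and (10) follows. $\square$

**Remark 4.1.** On $[1/4,3/4]$ we have $f_*''\le-1/3$. An affine function can therefore stay between $f_*-\varepsilon$ and $f_*$ only over a length $\sqrt{24\varepsilon}$. Even for $b=0$, the linear program of [3] needs $\Omega(\varepsilon^{-1/2})$ segments per market, however they are sampled.

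### 4.2. SPARSE CERTIFICATES

Let $N=Mn$. The letters $p$ and $j$ now denote pairs $(k,s)$, of which there are $N$. Fix an integer $r\ge M$ and a real number $t\ge1$.

**Definition 4.1.** An *$(r,t)$-certificate* for $b$ consists of a set $X$ of at least $7N/8$ pairs and, for each $p=(k,s)\in X$, the following two objects.

- An affine function of $(u,x,z)\in\mathbb R^{r+1}\times\mathbb R^M\times\mathbb R^M$,
$$F_p(u,x,z)=\kappa_p+\sigma_s(x_k-\bar x_s)-z_k-\langle v_p,u\rangle,$$
where $-1\le\kappa_p\le f_k(\bar x_s)$, and $v_p\ge0$ has at most $t$ nonzero entries.
- A point $\omega_p\in\mathbb R_+^{r+1}\times[0,1]^M\times[-1,1]^M$ with $(x_k,z_k)=(\bar x_s,\,f_k(\bar x_s)-\varepsilon)$.

They must satisfy

$$\frac1N\sum_{p\in X}F_j(\omega_p)^2\le\frac{\delta^2}{5120\,r}\qquad\forall j\in X.\tag{11}$$

We need a known fact on volumetric spanners [2,9], whose short proof we include.

**Lemma 4.2.** *Let $V$ be a finite set spanning $\mathbb R^d$. There are $y_1,\dots,y_{2d}\in V$, not necessarily distinct, such that every $y\in V$ equals $\sum_i\lambda_iy_i$ with $\sum_i\lambda_i^2\le1$.*

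*Proof.* Choose the $y_i$ to maximize $\det S$, where $S=\sum_iy_iy_i^\top$. For $y\in V$, put $S'=S+yy^\top$. The numbers $\zeta=y^\top S'^{-1}y$ and $\zeta_i=y_i^\top S'^{-1}y_i$ have sum $d$.

Removing $y$ or $y_i$ from $S'$ multiplies its determinant by $1-\zeta$ or $1-\zeta_i$, respectively. By maximality, $\zeta\le\zeta_i$ for all $i$, so $\zeta\le1/2$. Take $\lambda_i=y_i^\top S^{-1}y$. Then $\sum_i\lambda_iy_i=y$ and $\sum_i\lambda_i^2=y^\top S^{-1}y=\zeta/(1-\zeta)\le1$. $\square$

**Proposition 4.1.** *If $\varepsilon\le\delta/2$ and every $b\in\{0,1\}^{M\times n}$ has an $(r,t)$-certificate, then*

$$r\,t\,\ln(rN)\ge cN.$$

*Proof.* From a certificate we extract a short record that predicts three quarters of the entries of $b$.

*Normalization.* If a coordinate $u_i$ vanishes at all the points $\omega_p$, set $v_{j,i}=0$ for all $j$. Otherwise rescale $u_i$, and the $v_{j,i}$ inversely, so that its maximum over these points is 1. The values $F_j(\omega_p)$ are unchanged, and all the points now lie in the box

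$$\Omega=[0,1]^{r+1}\times[0,1]^M\times[-1,1]^M.$$

By (11), $|F_j(\omega_p)|\le\sqrt N$. Hence $\langle v_j,u\rangle\le3+\sqrt N$ at each $\omega_p$, and every entry of $v_j$ is at most $4N$.

*The record.* The functions $F_j$ span a space of dimension at most $r+2M+2\le5r$. By Lemma 4.2 and the Cauchy–Schwarz inequality, there is a list $J$ of at most $10r$ elements of $X$ such that

$$|F_p(\omega)|\le\|F_J(\omega)\|:=\Big(\sum_{j\in J}F_j(\omega)^2\Big)^{1/2}\qquad\forall p\in X,\ \forall\omega.\tag{12}$$

For $j\in J$, round $\kappa_j$ and the nonzero entries of $v_j$ to multiples of $\delta/(80r^2)$. The resulting functions $\tilde F_j$ satisfy $\|\tilde F_J-F_J\|\le\delta/8$ on $\Omega$.

The record is the list $(\tilde F_j)_{j\in J}$. Each of its functions is specified by at most $2t+2$ integers, each with $(rN)^{O(1)}$ possible values. There are thus at most $(rN)^{Crt}$ records.

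*The prediction.* For $p=(k,s)$, set $\hat b_p=1$ if some $\omega\in\Omega$ satisfies

$$(x_k,z_k)=(\bar x_s,\ f_*(\bar x_s)+\delta-\varepsilon),\qquad\|\tilde F_J(\omega)\|\le\delta/4.\tag{13}$$

Otherwise set $\hat b_p=0$. The matrix $\hat b$ depends only on the record.

Suppose that $p\in X$ and $b_p=0$. At a point satisfying (13), we would have $F_p\le\varepsilon-\delta\le-\delta/2$, because $\kappa_p\le f_*(\bar x_s)$ and $\langle v_p,u\rangle\ge0$. But (12) would give $|F_p|\le3\delta/8$. Hence $\hat b_p=0$.

Suppose that $p\in X$, $b_p=1$ and $\|F_J(\omega_p)\|\le\delta/8$. Then $\omega_p$ satisfies (13), so $\hat b_p=1$.

By (11), $\sum_{p\in X}\|F_J(\omega_p)\|^2\le N\delta^2/512$. So at most $N/8$ pairs of $X$ have $\|F_J(\omega_p)\|>\delta/8$. Together with the pairs outside $X$, this leaves at most $N/4$ entries where $\hat b$ and $b$ can differ.

By Hoeffding's inequality, at most $2^Ne^{-N/8}$ matrices differ from a given one in at most $N/4$ entries. As all $2^N$ matrices have a record, $(rN)^{Crt}\ge e^{N/8}$. $\square$

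## 5. LOWER BOUNDS FOR SEVERAL MARKETS

Consider a linear model of size $r$. A smaller model can be brought to this size by adding trivial inequalities. Let $u_1,\dots,u_r$ be the slacks of its inequalities, and let $u_0=1$. By Farkas' lemma, every affine function $g(x,z)$ that is nonnegative on $Q$ has a multiplier $v\in\mathbb R_+^{r+1}$ such that

$$g(x,z)=\langle v,u\rangle\qquad\text{at every feasible point of the model}.\tag{14}$$

Applied to the tangents at the points $\bar x_s$, this gives a certificate with $t=r+1$. Proposition 4.1 then yields only the factor $\sqrt M$ mentioned in the introduction. We now reduce $t$ to about $r/M$.

### 5.1. SEPARABLE MODELS

**Lemma 5.1.** *If the markets defined by $b$ have a separable model of accuracy $\varepsilon$ and size $r$, then $b$ has an $(r,\,64r/M)$-certificate.*

*Proof.* For $p=(k,s)$, let

$$\kappa_p=\max\{z-\sigma_s(x-\bar x_s):(x,z)\in Q_k\}.$$

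By (2), (10) and concavity, $f_k(\bar x_s)-\varepsilon\le\kappa_p\le f_k(\bar x_s)$. Let $P_p\in Q_k$ attain the maximum. It lies on the upper boundary of $Q_k$, so its second coordinate is in $[-1,1]$. The function

$$g_p=\kappa_p+\sigma_s(x_k-\bar x_s)-z_k$$

is nonnegative on $Q$ and vanishes when $(x_k,z_k)=P_p$. Let $v_p$ be a multiplier for it.

Choose $s_1,\dots,s_M$ independently and uniformly in $\{1,\dots,n\}$. For $0\le i\le r$, let $Z_i$ be the number of markets $k$ with $v_{(k,s_k),i}>0$. This is a sum of independent Bernoulli variables, with mean

$$\mu_i=\frac1n\,\#\{p:v_{p,i}>0\}.$$

We have $\mu_i\Pr(Z_i\le1)\le4$. This is clear if $\mu_i\le2$. Otherwise Chebyshev's inequality gives $\Pr(Z_i\le1)\le\mu_i/(\mu_i-1)^2\le4/\mu_i$.

Let $S=\{i:Z_i\le1\}$. The expected number of positive entries $v_{p,i}$ with $i\in S$ is at most $4n(r+1)\le8nr$. Fix $s_1,\dots,s_M$ for which this number is at most $8nr$. Let $v_p'$ agree with $v_p$ on $S$ and vanish elsewhere. By Markov's inequality, the set $X$ of pairs for which $v'_p$ has at most $64r/M$ nonzero entries satisfies $|X|\ge7N/8$.

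For $p=(k,s)$, place market $k$ at $(\bar x_s,f_k(\bar x_s)-\varepsilon)$, and each market $l\ne k$ at $P_{(l,s_l)}$. By separability, this point $(x,z)$ belongs to $Q$. Let $u$ be the slack vector of a feasible point above it, and put $\omega_p=(u,x,z)$.

If $i\notin S$, then $Z_i\ge2$, so some $l\ne k$ has $v_{(l,s_l),i}>0$. Since $g_{(l,s_l)}(x,z)=0$, (14) forces $u_i=0$. Hence the functions $F_j=g_j-\langle v_j',u\rangle$ vanish at every $\omega_p$, and (11) holds. $\square$

**Theorem 5.1.** *For all $M\ge1$,*

$$L_{\rm sep}(M,\varepsilon)\ge\frac{c\,M\,\varepsilon^{-1/4}}{\sqrt{\ln(M/\varepsilon)}}.$$

*Proof.* Let $r=L_{\rm sep}(M,\varepsilon)$ and $n=\lfloor(1152\,\varepsilon)^{-1/2}\rfloor$, so that $\varepsilon\le\delta/2$. If $r>N$, the bound holds. Otherwise $\ln(rN)\le2\ln(M/\varepsilon)$. Lemmas 4.1 and 5.1 and Proposition 4.1 then give

$$\frac{r^2}{M}\,\ln(M/\varepsilon)\ge cMn,$$

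which is the claim. $\square$

With Theorem 3.1, this determines the order of the optimal size.

**Corollary 5.1.** *Fix $A>0$. For $1\le M\le\varepsilon^{-A}$,*

$$L_{\rm sep}(M,\varepsilon)=\Theta\Big(\frac{M\,\varepsilon^{-1/4}}{\sqrt{\ln(1/\varepsilon)}}\Big),$$

*with constants depending only on $A$. For $M=1$ every model is separable, so the estimate also holds for $L(1,\varepsilon)$.*

### 5.2. ARBITRARY MODELS

Without separability, the supporting inequalities of different markets need not be tight at a common point, so the slacks need not vanish. We show instead that, on average, fixing one market has little effect on the mean value of a slack. Put

$$K=\frac{6rM}{\varepsilon^2},\qquad\Lambda=\ln K,\qquad\tau=\frac{16\,r\Lambda}{M}.\tag{15}$$

**Lemma 5.2.** *Assume that $\delta\ge304\,\varepsilon\sqrt\tau$. If the markets defined by $b$ have a linear model of accuracy $\varepsilon$ and size $r$, then $b$ has an $(r,8\tau)$-certificate.*

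*Proof.* Since $r\ge M$, we have $\tau\ge1$, and the assumption implies $n\le1/\varepsilon$. For $j=(k,s)$, the function

$$g_j=f_k(\bar x_s)+\sigma_s(x_k-\bar x_s)-z_k$$

is nonnegative on $Q$. Let $v_j$ be a multiplier for it.

*The points.* For $\mathbf s\in\{1,\dots,n\}^M$, place each market $k$ at $(\bar x_{s_k},f_k(\bar x_{s_k})-\varepsilon)$. This point belongs to $Q$ by (2). Let $u(\mathbf s)$ be the slack vector of a feasible point above it.

Take $\mathbf s$ uniformly at random. If $u_i(\mathbf s)$ is identically zero, set $v_{j,i}=0$ for all $j$ and ignore this coordinate. Rescale the other coordinates, and the multipliers inversely, so that $\mathbb E\,u_i=1$.

For $p=(k,s)$, let $\omega_p$ be the conditional expectation of $(u,x,z)$ given $s_k=s$, and let $w_p$ be its $u$-part. Taking conditional expectations in (14), we have

$$g_j(\omega_p)=\langle v_j,w_p\rangle,\qquad\langle v_j,w_j\rangle=\varepsilon.\tag{16}$$

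Also $0\le w_{p,i}\le n$.

*The set $X$.* Call $i$ *light* if $u_i(\mathbf s)\le K$ for all $\mathbf s$, and *heavy* otherwise. Since $\langle v_j,u(\mathbf s)\rangle\le3$, a heavy $i$ has $v_{j,i}\le3/K$ for all $j$. Hence

$$0\le\sum_{i\text{ heavy}}v_{j,i}w_{p,i}\le\frac{3n(r+1)}K\le\frac\varepsilon M.\tag{17}$$

For a light $i$, the function $u_i$ is a probability density with respect to the uniform measure. Its marginal densities are $s\mapsto w_{(k,s),i}$. Subadditivity of entropy gives

$$\sum_k\frac1n\sum_sw_{(k,s),i}\ln w_{(k,s),i}\le\mathbb E[u_i\ln u_i]\le\Lambda.$$

Let $G_{p,i}=(\sqrt{w_{p,i}}-1)^2$. We have $(\sqrt w-1)^2\le w\ln w-w+1$ for $w\ge0$, and each marginal density has mean 1. Therefore

$$\frac1N\sum_pG_{p,i}\le\frac\Lambda M\qquad\text{for every light }i.\tag{18}$$

Define $X=\{p:\sum_{i\text{ light}}G_{p,i}\le\tau\}$. The mean of this sum over $p$ is at most $(r+1)\Lambda/M\le\tau/8$, so $|X|\ge7N/8$.

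*The functions.* For $j\in X$, let

$$B_j=\{i\text{ light}:\ w_{j,i}\ge1/4,\ v_{j,i}\le\varepsilon/\tau\},$$

and let $S_j$ be the set of the other light coordinates.

A light coordinate with $w_{j,i}<1/4$ has $G_{j,i}>1/4$, so there are at most $4\tau$ of these. By (16), the entries $v_{j,i}$ with $w_{j,i}\ge1/4$ have sum at most $4\varepsilon$, so at most $4\tau$ of them exceed $\varepsilon/\tau$. Thus

$$|S_j|\le8\tau,\qquad\sum_{i\in B_j}v_{j,i}\le4\varepsilon.\tag{19}$$

We keep the slacks in $S_j$ and replace those in $B_j$ by their mean value 1:

$$F_j=g_j-\sum_{i\in B_j}v_{j,i}-\sum_{i\in S_j}v_{j,i}u_i.$$

This function has the form required by Definition 4.1, with $f_k(\bar x_s)-4\varepsilon\le\kappa_j\le f_k(\bar x_s)$ for $j=(k,s)$.

*The error.* By (16),

$$F_j(\omega_p)=\sum_{i\in B_j}v_{j,i}(w_{p,i}-1)+\sum_{i\text{ heavy}}v_{j,i}w_{p,i}.$$

Write $w-1=(\sqrt w-1)(\sqrt w+1)$, and note that $(\sqrt w+1)^2\le2(\sqrt w-1)^2+8$. For $p\in X$, the Cauchy–Schwarz inequality gives

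$$\Big(\sum_{i\in B_j}v_{j,i}(w_{p,i}-1)\Big)^2\le\Big(\sum_{i\in B_j}v_{j,i}G_{p,i}\Big)\Big(\sum_{i\in B_j}v_{j,i}(2G_{p,i}+8)\Big).$$

The last factor is at most $2(\varepsilon/\tau)\tau+32\varepsilon=34\varepsilon$. By (18) and (19), the mean of the first factor over all $p$ is at most $4\varepsilon\Lambda/M$. Together with (17), this yields

$$\frac1N\sum_{p\in X}F_j(\omega_p)^2\le\frac{272\,\varepsilon^2\Lambda}M+\frac{2\varepsilon^2}{M^2}\le\frac{18\,\varepsilon^2\tau}r\le\frac{\delta^2}{5120\,r},$$

because $18\cdot5120\le304^2$. $\square$

**Theorem 5.2.** *For all $M\ge1$,*

$$L(M,\varepsilon)\ge\frac{c\,M\,\varepsilon^{-2/9}}{\ln(M/\varepsilon)}.$$

*Proof.* Let $r=L(M,\varepsilon)$, and define $\Lambda$ and $\tau$ by (15). By Theorem 3.1, $\Lambda\le C\ln(M/\varepsilon)$. It is therefore enough to prove that $\tau\ge c\,\varepsilon^{-2/9}$. Let

$$n=\big\lfloor(576\cdot304\,\varepsilon\sqrt\tau)^{-1/2}\big\rfloor.$$

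If $n\le1$, then $\tau\ge c\,\varepsilon^{-2}$ and we are done.

Otherwise $\delta\ge304\,\varepsilon\sqrt\tau\ge2\varepsilon$. By Lemmas 4.1 and 5.2, every $b$ has an $(r,8\tau)$-certificate. Since $rN\le rM/\varepsilon\le K$, Proposition 4.1 gives $8r\tau\Lambda\ge cMn$. Hence

$$\tau^2\ge c\,n\ge c\,\varepsilon^{-1/2}\tau^{-1/4},$$

and $\tau\ge c\,\varepsilon^{-2/9}$ follows. $\square$

## 6. CONCLUSION

We have studied how far the linear programming approach of Bouhtou and Erbs can be improved under their elasticity condition. With $m$ sampled segments per market, its worst-case error is at least of order $m^{-2}$. A model with $O(m)$ inequalities per market reaches $m^{-4}(\ln m)^{-2}$. For a number of markets polynomial in $m$, no separable model improves this order, even when it shares variables and constraints between markets. The lower bound already holds for perturbations of the exponential distribution with identical tariff data.

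These results count inequalities. The rows of our construction are dense, and we make no claim about solution times.

Two questions remain open. For non-separable models with many markets, the exponent of $1/\varepsilon$ in the size per market is only located between $2/9$ and $1/4$. Our proofs also use one revenue variable per market, and we do not know whether a model of the total revenue alone can be substantially smaller.
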